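# Optimization of Multiclass Queueing Networks with General Service Times: Linear Bounds That Are Asymptotically Exact Under Unbounded Residual Life

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open multiclass networks of single-server stations with Poisson arrivals, Markov routing and independent, class dependent service times with finite means. A policy may preempt, and may use attained service and a signal about each service time that is revealed when the job reaches the station. The objective is the long-run average of a positive linear holding cost. Bertsimas, Paschalidis and Tsitsiklis derived linear constraints on achievable performance for exponential service times and proved them exact for a single station. We derive explicit linear inequalities for general distributions. For finite variances and stationary regimes with finite mean work, we also extend their equalities. Our main result assumes unbounded mean residual service times, as is the case for heavy-tailed distributions and for observed service times with unbounded support. The optimal cost is then at most $1+\varepsilon$ times our lower bound, plus a constant independent of the arrival rates. The bound is therefore asymptotically exact in heavy traffic, for every topology and any number of bottlenecks. Exactness is not claimed when a bottleneck has only unobserved exponential service times.

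## 1. Introduction

In a *multiclass queueing network*, jobs of several classes move among stations, and each station must decide which job to serve. Optimal policies are rarely known, so a proposed policy is usually judged against a lower bound. Bertsimas, Paschalidis and Tsitsiklis (1994), hereafter BPT, obtained such a bound by enclosing the achievable mean queue lengths in a polyhedron (their Theorems 4.1 and 4.2). Their results are stated for exponential service times, with an extension to phase-type distributions indicated. Apart from single stations and homogeneous networks, they give no guarantee on the quality of this bound.

The first contribution of this paper is a family of linear constraints for general service times and for policies that use information about individual jobs. Theorem 4.2 needs only finite means. Theorem 4.4, for stationary regimes with finite variances and finite mean work, contains the polyhedron of BPT as its exponential case.

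The second and main contribution is a guarantee. Suppose that each bottleneck serves, at a positive rate, a class whose mean residual service time is unbounded. Theorem 5.1 shows that the optimal cost satisfies
$$z^*\sim\sum_{i=1}^N\int_1^\infty\frac{\sigma_i^2(y)}{2y^2\,(1-\rho_i(y))}\,dy$$
in heavy traffic. Here $\rho_i(y)$ and $\sigma_i^2(y)$ are explicit truncated moments of the work brought to station $i$. Feedback, class dependent distributions and costs, and infinite variances are allowed. The stations may saturate at unrelated speeds, and no regularity of the tails is required.

The third contribution is a family of decentralized policies that approaches the bound under the same assumption. Each station uses a rounded Gittins rule, and each class is admitted to its station by a Poisson clock slightly faster than its throughput.

*Literature review.* The equalities of BPT were found independently by Kumar and Kumar (1994). Bertsimas and Niño-Mora (1999) added work decomposition laws and convex constraints for Markovian networks. Ou and Wein (1992) gave pathwise bounds that are evaluated by simulation.

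For policies that do not use individual service times, Ata and Kumar (2005) and Dai and Lin (2008) proved heavy-traffic optimality results under complete resource pooling, that is, with one effective bottleneck. With two bottlenecks, even a three-class network can lead to a free boundary problem [Budhiraja, Liu and Saha (2015)].

For policies that use ages or sizes, the Gittins rule is optimal at a single station [Gittins (1989), Scully and Harchol-Balter (2021)]. Scully, Grosof and Harchol-Balter (2020) proved its near-optimality in the M/G/$k$ queue. Xie, Scully, Righter and Grosof (2026) obtained heavy-traffic optimality in a single-hop generalized switch, assuming complete resource pooling, bounded observed sizes and an independence condition. These are the closest results of which we know, and they cover neither movement between stations nor several bottlenecks. In a network, serving the shortest remaining service time first can even be unstable [Chojecki and Kruk (2022)].

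Several of our tools are borrowed. The stopping problem and the identity of Lemma 4.1(b) come from Scully, Grosof and Harchol-Balter (2020) and Scully and Harchol-Balter (2021). The division of a service time into segments follows Scully, Harchol-Balter and Scheller-Wolf (2018). Lemma 5.2 is a variant of the bound of Kingman (1962), and Theorem 4.4 is a rate conservation argument [Miyazawa (1994)]. Humes (1994) used regulators to stabilize networks. The new step is the proof that, with regulators, the interaction between stations costs an arbitrarily small fraction of the optimum, up to a constant.

*Structure of the paper.* Section 2 defines the model and Section 3 discusses an example. Section 4 derives the constraints. Section 5 proves the main theorem, and Section 6 evaluates the optimal cost for particular distributions. Section 7 concludes.

## 2. Problem formulation

There are $N$ single-server stations and $R$ classes, and $C_i$ is the set of classes served at station $i$. Class $r$ has external Poisson arrivals of rate $\lambda_{0r}$, and $\bar\lambda=\sum_r\lambda_{0r}>0$. After service, a class $r$ job joins class $s$ with probability $p_{rs}$ and otherwise leaves. The matrix $P=(p_{rs})$ has spectral radius less than 1. Put $Q=(I-P)^{-1}$ and $\lambda_s=\sum_r\lambda_{0r}Q_{rs}$.

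A visit of a job to a class is an *operation*. A class $r$ operation carries a pair $(\xi,S)$, whose law depends only on $r$. The service time $S>0$ has finite mean $ES_r$. The real *signal* $\xi$ is revealed when the job enters the class. Arrival streams, routing decisions and these pairs are drawn independently. Service times are *unobserved* if $\xi$ is constant and *observed* if $\xi=S$. The *state* of an operation is $(r,\xi,a)$, where the *age* $a$ is the service it has received. We assume that
$$\rho_i=\sum_{r\in C_i}\lambda_rES_r<1,\qquad i=1,\dots,N.$$

A *policy* divides the unit capacity of each server among the operations at its station. Idling, randomization and preemption without loss of work are allowed. Policies are nonanticipating in the following sense. They are adapted to a filtration $(\mathcal F_t)$ that contains the observed history. Given $\mathcal F_\tau$, for any finite stopping time $\tau$, the current service times are independent, each with its law conditioned on $\xi$ and $S>a$. Future operations and arrivals are independent of these and have their original laws.

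Let $n_r(t)$ be the number of class $r$ jobs and $n(t)=\sum_rn_r(t)$. Except in Section 4.2, the network starts empty. Write $\langle Y\rangle_T=T^{-1}\int_0^TEY(t)\,dt$. For costs $c_r>0$, define
$$z(\pi)=\limsup_{T\to\infty}\Big\langle\sum_rc_rn_r\Big\rangle_T,\qquad z^*=\inf_\pi z(\pi).$$
Let $c_*=\min_rc_r$. Let $h_r=\sum_s(PQ)_{rs}ES_s$ be the mean service that a job needs after a class $r$ operation, and let $H=\max_r(ES_r+h_r)$.

A class has *unbounded residual life* if, for every $y$, with positive probability its signal satisfies $E[S-a\mid\xi,S>a]>y$ for some age $a$. For observed service times this means unbounded support. It also holds whenever $S$ has no finite exponential moment, because a bounded mean residual life implies such a moment.

We keep routing, distributions and costs fixed, and let the arrival rates range over a set $\Lambda$ on which all $\rho_i<1$.

**Assumption A.** At every point of the closure of $\Lambda$, each station with $\rho_i=1$ serves a class $r$ that has unbounded residual life and $\lambda_r>0$.

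If every class has unbounded residual life, $\Lambda$ may be the whole stability region. Section 4 does not use Assumption A.

The letter $C$ denotes constants that depend only on the routing, distributions and costs. For example, $\bar\lambda\le C$, since $\lambda_r\le1/ES_r$.

## 3. A simple two-station network

Consider two stations in series, with unit costs, unit mean service times and arrival rate $\rho=1-\delta$.

Suppose first that service times are exponential and unobserved. It is optimal never to idle, and $z^*=2\rho/\delta$. In the notation of BPT, their constraints (23)–(25) admit the point
$$n_1=I_{11}=\rho/\delta,\qquad n_2=I_{22}=\rho,\qquad I_{12}=0,\qquad I_{21}=\rho/\delta-\rho\delta .$$
Their linear program thus loses half of the cost as $\delta\to0$. A job waiting at station 1 holds one unit of work for each station, so the constraints allow the same jobs to account for both workloads.

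Now suppose that residual life is unbounded. A good policy stores the work of station 1 in jobs whose residual service time there is very large. Such a job still holds only one unit of expected work for station 2. The two workloads must therefore be stored in different jobs, and their costs add.

Corollary 6.1 confirms this picture. For observed exponential service times, $z^*\sim2/(\delta\log(1/\delta))$. For unobserved Pareto service times of index $\alpha\in(1,2)$, $z^*\sim\frac{2\alpha}{2-\alpha}\log(1/\delta)$. Our lower bound matches both.

## 4. Sequencing with general service times: Linear constraints

### 4.1. A parametric method

Fix a class $r$ and a signal $\xi$, and put $c=c_r$. Through Lemma 4.1, probabilities are conditional on $\xi$. For $y>0$, let
$$\varphi_y(b)=E\min(S,b)+yc\,P(S>b),\qquad 0\le b\le\infty .$$
This is the cost of serving up to age $b$ and paying $yc$ if the operation is unfinished. It is right-continuous and lower semicontinuous in $b$. Let $b_y(a)$ be its largest minimizer on $[a,\infty]$. The infima involved can be taken over countable sets, so $b_y(a)$ is jointly measurable in $(\xi,y,a)$.

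An age $a$, or an operation of that age, is *$y$-good* if $b_y(a)>a$ and *$y$-bad* otherwise. When $P(S>a)>0$, define
$$w_y(a)=E[\min(S,b_y(a))-a\mid S>a],$$
$$v_y(a)=\min_{b\ge a}E[\min(S,b)-a+yc\,1\{S>b\}\mid S>a].$$
The last minimum is attained at $b_y(a)$.

**Lemma 4.1.**

(a) *$b_y(a)$ and $w_y(a)$ are nondecreasing in $y$, and $w_y(a)\le v_y(a)\le yc$.*

(b) *For $x>0$, $\int_x^\infty w_y(a)y^{-2}dy=v_x(a)/x$. This is at most $c$, and equals $c$ if $a$ is $x$-bad.*

(c) *The $y$-good ages form countably many disjoint intervals $[a',b)$, on each of which $b_y=b$. If $a'>0$, then $y$-bad ages accumulate at $a'$ from the left. The function $w_y$ is right-continuous.*

*Proof.* (a) For $y'>y$, the difference $\varphi_{y'}-\varphi_y$ is nonincreasing, so the largest minimizer cannot decrease. The choice $b=a$ gives $v_y(a)\le yc$.

(b) The function $y\mapsto v_y(a)$ is concave, with supergradient $cP(S>b_y(a)\mid S>a)$. Hence $w_y/y^2=-\frac{d}{dy}(v_y/y)$ almost everywhere. Integrate, using $v_y(a)\le E[S-a\mid S>a]<\infty$.

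(c) If $a\le u\le b_y(a)$, then $b_y(u)=b_y(a)$. So each nonempty set $\{a<b:b_y(a)=b\}$ is an interval ending at $b$. It contains its left endpoint $a'$ because $\varphi_y$ is right-continuous. For $a<a'$, the age $b_y(a)$ is bad and lies in $[a,a')$.

Right-continuity of $w_y$ is clear at good ages. If $a$ is bad, then $b_y(u)\downarrow a$ as $u\downarrow a$, since otherwise $a$ would belong to one of the intervals. Thus $w_y(u)\to0=w_y(a)$. $\square$

We call these intervals *$y$-segments*. A segment $[a',b)$ has realized length $(\min(S,b)-a')^+$. It is the *first* segment if $a'=0$, and a *later* segment otherwise. Let $S^y=\min(S,b_y(0))$ be the length of the first segment, which is zero if there is none.

For a job entering the network, let $B$ be the sum of $S^y$ over all its operations at station $i$. Let $\ell_1,\ell_2,\dots$ be the lengths of their later segments. Define
$$\rho_i(y)=\bar\lambda EB=\sum_{r\in C_i}\lambda_rES_r^y,\qquad \sigma_i^2(y)=\bar\lambda E\Big[B^2+\sum_j\ell_j^2\Big].$$
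The integral of the remaining length over a segment is half its squared length. Expanding $B^2$ therefore gives
$$\frac{\sigma_i^2(y)}2=\sum_{r\in C_i}\lambda_r\Big(E\int_0^{S_r}w_y(a)\,da+ES_r^y\sum_{s\in C_i}(PQ)_{rs}ES_s^y\Big).\tag{1}$$
By Lemma 4.1, $\rho_i(y)$ and $\sigma_i^2(y)$ are nondecreasing, and $\sigma_i^2(y)\le Cy$ for $y\ge1$. The same lemma shows that
$$Z(x)=\sum_{i=1}^N\int_x^\infty\frac{\sigma_i^2(y)}{2y^2(1-\rho_i(y))}\,dy\tag{2}$$
is finite.

**Theorem 4.2.** *For every policy and every $x>0$,*
$$\limsup_{T\to\infty}\Big\langle\sum_r\Big(c_r+\frac{h_r}{x}\Big)n_r\Big\rangle_T\ge Z(x).\tag{3}$$
*In particular, $z^*\ge Z(x)/(1+H/(c_*x))$.*

*Proof.* We may assume that the left side is finite. Then there is a sequence $T_j\to\infty$ along which $En(T_j)$ is bounded.

Let $U=U_{i,y}$ be the remaining length of the current $y$-segments at station $i$, plus the first $y$-segments of all future station $i$ operations of the jobs present. This process jumps by $B$ at an arrival and by $\ell$ when a later segment of length $\ell$ begins. Otherwise it decreases at rate at most 1.

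Fix $\kappa>0$. Let $f(u)=u^2$ for $u\le\kappa$ and $f(u)=2\kappa u-\kappa^2$ for $u>\kappa$. For $u,d\ge0$, the increment $f(u+d)-f(u)$ is at least $f'(u)d+d^21\{u+d\le\kappa\}$, and is also at least $f(d)$. We use the first bound at arrivals and the second at later segments.

Put $F=\min(\kappa,\sum_jf(\ell_j))$ for each job. A departed job has begun all its segments, and $0\le f'(u)\le2u$. The Poisson compensation formula therefore yields
$$\frac{Ef(U(T))+\kappa En(T)}T\ge-2(1-\rho_i(y))\langle U\rangle_T+\bar\lambda E[B^2;B\le\kappa/2]\Big(1-\frac{2\langle U\rangle_T}\kappa\Big)+\bar\lambda EF .$$
Since $Ef(U(T))\le2\kappa C(1+y)En(T)$, the left side tends to zero along $T_j$. Letting $j\to\infty$ and then $\kappa\to\infty$, we get
$$\liminf_j\langle U_{i,y}\rangle_{T_j}\ge\frac{\sigma_i^2(y)}{2(1-\rho_i(y))}.$$

A class $r$ job contributes at most $w_y(a)+h_r$ to $\sum_iE[U_{i,y}(t)\mid\mathcal F_t]$. By Lemma 4.1(b),
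$$\sum_i\int_x^\infty EU_{i,y}(t)\,y^{-2}dy\le\sum_r(c_r+h_r/x)En_r(t).$$
Fatou's lemma completes the proof. $\square$

As $c$ and $x$ vary, (3) describes a family of half-spaces containing the achievable region. The next lemma shows that the bound diverges in heavy traffic.

**Lemma 4.3.** *For every station $i$, $\displaystyle Z(x)\ge\frac{c_*}2\log\frac{1-\rho_i(x)}{1-\rho_i}$.*

*Proof.* Condition on a class and a signal, and let $b=b_y(0)$. The inequality $\varphi_y(b)\le\varphi_y(\infty)$ says that $ycP(S>b)\le E(S-b)^+$. Also, $v_y(a)\ge E[\min(S-a,yc)\mid S>a]$. Hence
$$E\int_0^Sv_y(a)\,da\ge yc\,E[S-b-yc/2;\,S>b]\ge\frac{yc}2E(S-b)^+ .$$
Let $t_i(y)=\int_y^\infty\sigma_i^2(u)/(2u^2)\,du$. By (1) and Lemma 4.1(b), $t_i(y)\ge c_*(\rho_i-\rho_i(y))/2$. It follows that
$$Z(x)\ge\int_x^\infty\frac{-t_i'(y)\,dy}{1-\rho_i+2t_i(y)/c_*}=\frac{c_*}2\log\Big(1+\frac{2t_i(x)}{c_*(1-\rho_i)}\Big).$$
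Apply the bound on $t_i$ once more, at $y=x$. $\square$

### 4.2. A nonparametric method

Let $g$ be a bounded measurable function of the state. For a job, let $B_g$ be the sum of $\int_0^Sg(r,\xi,a)\,da$ over its operations. Let $U_g(t)$ be the unserved part of these integrals, summed over the jobs present. Then $W_g(t)=E[U_g(t)\mid\mathcal F_t]$ is the sum over these jobs of a known function of their states. Let $\Gamma_g(t)$ be the sum of $g$ over current operations, weighted by their service rates.

**Theorem 4.4.** *Suppose that $ES_r^2<\infty$ for all $r$ and that the network is in a stationary regime with finite mean remaining work. Then, for all bounded $g,g'$,*
$$E[\Gamma_gW_{g'}]+E[\Gamma_{g'}W_g]=\bar\lambda\big(EB_g\,EW_{g'}+EB_{g'}\,EW_g+E[B_gB_{g'}]\big).\tag{4}$$
*If $0\le g\le1$ vanishes outside one station and $W_{g'}\ge0$, then $0\le E[\Gamma_gW_{g'}]\le EW_{g'}$.*

*Proof.* Between arrivals, $Y=U_gU_{g'}$ has derivative $-\Gamma_gU_{g'}-\Gamma_{g'}U_g$. At an arrival it jumps by $B_gU_{g'}+B_{g'}U_g+B_gB_{g'}$. So $Y(1)-Y(0)$ is integrable. Its mean is zero, as one sees by truncating the stationary process $Y$ and using dominated convergence. Compensating the arrivals and conditioning on $\mathcal F_t$ gives (4). The last statement follows from $0\le\Gamma_g\le1$. $\square$

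**Remark.** For unobserved exponential service times of rates $\mu_r$, take $g=\mu_r1\{\text{class }r\}$, so that $W_g=\sum_sn_sQ_{sr}$. Put $F_{rs}=\mu_rI_{rs}$, with $I_{rs}$ as in BPT, and $\Delta=\operatorname{diag}(\lambda_r)$. Let $\mathbf n$ be the vector of mean queue lengths. Then (4) reads
$$FQ+Q^TF^T=\lambda\mathbf n^TQ+Q^T\mathbf n\lambda^T+\Delta Q+Q^T\Delta .$$
Multiplying by $(I-P)^T$ on the left and $I-P$ on the right gives equations (23) and (24) of BPT. The inequalities give their (25).

## 5. Networks with unbounded residual life: Asymptotic exactness

In this section we show that (3) is essentially attained. The policies $\pi_x$ are defined in Section 5.1.

**Theorem 5.1.** *Let $\Lambda$ satisfy Assumption A. There are constants $C$ and $x_0$, depending only on the routing, distributions and costs, with the following property. For every $x\ge x_0$ there is a finite $K=K(x,\Lambda)$ such that, for all arrival rates in $\Lambda$,*
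$$\frac{Z(x)}{1+C/x}\le z^*\le z(\pi_x)\le\Big(1+\frac C{\sqrt x}\Big)Z(x)+K .\tag{5}$$
*Consequently, $z^*/Z(1)\to1$ as $\max_i\rho_i\to1$ within $\Lambda$.*

From now on, $K$ denotes constants that may depend on $x$ and $\Lambda$ as well as on the fixed data. Neither $C$ nor $K$ depends on the point of $\Lambda$ or on the horizon $T$. We fix $T$ and write $\langle\cdot\rangle$ for $\langle\cdot\rangle_T$.

### 5.1. The policy

If class $r$ has unbounded residual life, then with positive probability $\varphi_y(a)<\varphi_y(\infty)$ for some $a$. Hence $ES_r^y<ES_r$ for every $y$. Under Assumption A, $\rho_i(y)<1$ on the compact closure of $\Lambda$, and so
$$\gamma(y):=\inf_\Lambda\min_i(1-\rho_i(y))>0\qquad\text{for all }y.\tag{6}$$

Let $x\ge4$, $\varepsilon=x^{-1/2}$ and $y_l=x(1+\varepsilon)^l$ for $l\ge0$. The *level* of an operation is the least $l$ for which it is $y_l$-good. Put $\nu_s=\lambda_s+\eta\sum_rQ_{rs}$. By (6), we can choose $\eta=\eta(x,\Lambda)\in(0,1]$ so that, for all $s$ and $i$,
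$$\nu_s=\lambda_{0s}+\sum_r\nu_rp_{rs}+\eta,\qquad \sum_{r\in C_i}\nu_r(ES_r^x+\eta)\le1-\eta .\tag{7}$$

The policy $\pi_x$ has two rules.

1. A job entering class $r$ waits behind a *gate*. At each tick of an independent Poisson clock of rate $\nu_r$, the first operation behind the gate, if any, is *admitted*.
2. Each server selects an admitted operation of least level, say of level $l$ and age $a$. Ties go to operations in their first $x$-segment, and then by order of admission. The server selects again when this operation finishes, when it reaches age $b_{y_l}(a)$, or when another operation is admitted to the station.

Only finitely many selections occur in finite time. Indeed, an age is $y$-good if its mean residual life is at most $yc$. So the level of each operation is almost surely bounded over its life. Between admissions, the successive selections of an operation occur at strictly increasing levels.

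Almost surely no tick coincides with an arrival, a completion or the start of a later $y_l$-segment. For each $l$, the policy has the following two properties.

**(P1)** If a station holds an admitted $y_l$-good operation, it is serving one.

**(P2)** If a later $y_l$-segment begins at time $\tau$, then times at which the station holds no admitted $y_l$-good operation accumulate at $\tau$ from the left. At time $\tau$ it holds exactly one.

For (P1), note that between selections the waiting operations keep their levels, and the selected one does not rise above the level at which it was selected. Property (P2) follows from (P1) and Lemma 4.1(c).

### 5.2. Reflected processes

For a process $Y$ and $\theta>0$, define the *envelope*
$$\mathcal E_\theta Y(t)=\sup_{0\le u\le t}[Y(u)-\theta(t-u)].$$
It dominates $Y$ and is nonincreasing in $\theta$. Moreover,
$$\mathcal E_\theta\mathcal E_{\theta'}=\mathcal E_{\min(\theta,\theta')},\qquad \mathcal E_\theta\sum_ja_jY_j\le\sum_ja_j\mathcal E_{\theta_j}Y_j\quad\text{if }a_j\ge0,\ \sum_ja_j\theta_j\le\theta.\tag{8}$$

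**Lemma 5.2.** *Let $M$ be a right-continuous martingale and $J$ an adapted, right-continuous, nondecreasing process, both starting at 0. Suppose that*
$$EM(t)^2+E\sum_{u\le t}\Delta J(u)^2\le\sigma^2t\qquad\text{for all }t.\tag{9}$$
*Let $G_\theta(t)=\sup_{u\le t}[\Delta J(u)+M(t)-M(u)-\theta(t-u)]$. Then*
$$\langle G_\theta\rangle\le\frac{\sigma^2}{2\theta},\qquad\langle\mathcal E_{\theta'}G_\theta\rangle\le\frac{2\sigma^2}{\min(\theta,\theta')}.$$

*Proof.* Divide $(0,T]$ into $p$ intervals of length $h$. Let $m_j$ be the increment of $M$ on the $j$th interval, and $e_j\ge0$ the largest jump of $J$ there. Put $g_0=0$ and $g_j=\max(g_{j-1}+m_j-\theta h,\,e_j)$. Then
$$Eg_j^2\le Eg_{j-1}^2-2\theta h\,Eg_{j-1}+\theta^2h^2+Em_j^2+Ee_j^2 .$$
Summing gives $2\theta h\sum_{j<p}Eg_j\le(\sigma^2+\theta^2h)T$. By right-continuity, $\liminf_{h\to0}g_{\lfloor t/h\rfloor}\ge G_\theta(t)$ whenever neither process jumps at $t$. Fatou's lemma proves the first bound.

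For the second, let $\kappa=\min(\theta,\theta')/2$. If $s\le u\le t$, then
$$\theta(u-s)+\theta'(t-u)\ge\kappa(t-s)+\kappa(t-u).$$
Hence $\mathcal E_{\theta'}G_\theta\le G_\kappa+G_\kappa^-$, where $G_\kappa^-$ is formed from $-M$ and $J=0$. Apply the first bound twice. $\square$

Call a nonnegative process $Y$ *light* if $\langle\mathcal E_\theta Y\rangle\le K(1+\log^+(1/\theta))$ for all $\theta>0$. By (8), lightness is preserved by finite sums, by multiplication by $K$, and by taking envelopes of slope at least $1/K$.

**Lemma 5.3.** *Let $X$ be a compound Poisson process plus a linear drift. Suppose that its jump rate and absolute drift are at most $K$, that $Ee^{|\mathrm{jump}|/K}\le K$, and that $EX(1)\le-1/K$. Then $Y(t)=\sup_{u\le t}[X(t)-X(u)]$ is light.*

*Proof.* A Taylor expansion gives $\beta\ge1/K$ with $Ee^{2\beta X(1)}\le1$. Time reversal and the maximal inequality give $P(Y(t)>z)\le e^{-2\beta z}$. The supremum of $Y$ over a unit interval is at most its initial value plus the upward variation of $X$ on the interval, and these two terms are independent. So the exponential of $\beta$ times this supremum has mean at most $K$.

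Splitting $[0,t]$ into unit intervals, we get $Ee^{\beta\mathcal E_\theta Y(t)}\le K\sum_{j\ge0}e^{-\beta\theta j}$. Jensen's inequality finishes the proof. $\square$

### 5.3. Workloads

The *successor* of an operation is the next class of its job, or the exit. We analyze $\pi_x$ in the filtration $(\mathcal G_t)$ that records the history and the ticks, but reveals the signal and successor of an operation at its admission. The policy is adapted to $(\mathcal G_t)$ and uses none of the hidden data. Thus the nonanticipation property holds for $(\mathcal G_t)$, with operations behind gates counted as future operations.

Fix $y=y_l$ and a station $i$. Consider either all operations at station $i$, or those with a given class $r\in C_i$ and a given successor $s$. For these operations, define $U$ as in the proof of Theorem 4.2, and put $W(t)=E[U(t)\mid\mathcal G_t]$. Then
$$W(t)=\sum_{\text{admitted}}w_y(a)+W'(t),\qquad0\le W'(t)\le Hn(t),\tag{10}$$
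where $W'$ accounts for the operations not yet admitted. We take this explicit version of $W$, which is right-continuous by Lemma 4.1(c).

**Lemma 5.4.** *Let $D(t)$ be the service given to the $y$-segments under consideration, and let $\rho$ be the load of the first segments. Then*
$$W(t)=M(t)+\rho t+J(t)-D(t),\tag{11}$$
*where $M,J$ satisfy the assumptions of Lemma 5.2 with $\sigma^2=\sigma_i^2(y)$, and $J$ is a sum of jumps at the starts of later segments.*

*Proof.* Let $A(t)$ be the total length of the first segments of the jobs that have arrived by time $t$. This is a compound Poisson process with mean $\rho t$. Enumerate the later segments, with starting times $\tau_j$ and lengths $\ell_j$, and let $e_j=E[\ell_j\mid\mathcal G_{\tau_j}]$. Put
$$J(t)=\sum_je_j1\{\tau_j\le t\},\qquad X(t)=A(t)-\rho t+\sum_j(\ell_j-e_j)1\{\tau_j\le t\}.$$
Then $U=X+\rho t+J-D$, which gives (11) with $M(t)=E[X(t)\mid\mathcal G_t]$. This is a martingale, because $E[X(t)-X(u)\mid\mathcal G_u]=0$ for $u\le t$.

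At time $\tau_j$, the earlier segments of the same operation are known. Given $\mathcal G_{\tau_j}$, the length $\ell_j$ is independent of the arrivals and of all other operations. So the $j$th summand of $X(t)$ is orthogonal to $A(t)-\rho t$. Conditioning at the later of two starting times shows that distinct summands are orthogonal as well.

A station begins only one later segment at a time. Hence the left side of (9) is at most
$$\operatorname{Var}A(t)+E\sum_j\ell_j^21\{\tau_j\le t\}\le\sigma_i^2(y)\,t .$$
The last step holds because these segments belong to jobs that arrived by time $t$. $\square$

Write $W_{il}$ for the process formed from all operations at station $i$, and $W_l^{rs}$ for the one formed from class $r$ and successor $s$. Put $\delta_{il}=1-\rho_i(y_l)$ and $\sigma_{il}^2=\sigma_i^2(y_l)$. Let $G_{il}$ be the process of Lemma 5.2 associated with $W_{il}$, with $\theta=(1-\varepsilon)\delta_{il}$.

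**Lemma 5.5.** *On almost every path, $W_{il}\le G_{il}+H\,\mathcal E_{\varepsilon\delta_{il}/H}\,n$.*

*Proof.* Consider the times in $[0,t]$ at which station $i$ holds no admitted $y_l$-good operation, and let $\tau$ be their supremum. By (P1), $D(t)-D(\tau)=t-\tau$. By (P2), $J(t)=J(\tau)$.

If a later segment begins at $\tau$, then (P2) and (10) give $W_{il}(\tau)\le\Delta J(\tau)+Hn(\tau)$, and we apply (11) on $(\tau,t]$. Otherwise, choose times $u_j\to\tau$ in the set above. Then $W_{il}(u_j)\le Hn(u_j)$ and $J(t)-J(u_j)\to0$, and we apply (11) on $(u_j,t]$. In either case,
$$W_{il}(t)\le\sup_{u\le t}\big[Hn(u)+\Delta J(u)+M(t)-M(u)-\delta_{il}(t-u)\big].$$
Split $\delta_{il}$ into $(1-\varepsilon)\delta_{il}$ and $\varepsilon\delta_{il}$. $\square$

We next convert workloads into costs. For $l\ge1$, let $\alpha_l=1/y_{l-1}-1/y_l$. Then $\alpha_l=(1+\varepsilon)\alpha_{l+1}$ and
$$\sum_{l>k}\alpha_l=\frac1{y_k},\qquad\sum_{l\ge1}\alpha_l\sqrt{y_l}\le\frac3{\sqrt x}.\tag{12}$$
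By Lemma 4.1, a class $r$ operation satisfies
$$c_r1\{a\text{ is }x\text{-bad}\}\le\sum_{l\ge1}\alpha_lw_{y_l}(a)\le(1+\varepsilon)c_r.\tag{13}$$
Define
$$V_k=\sum_i\sum_{l=1}^k\alpha_lW_{il},\qquad L_k=\sum_i\sum_{l=1}^k\alpha_l\frac{\sigma_{il}^2}{\delta_{il}},$$
and let $V=V_\infty$ and $L=L_\infty$. Since $\sigma_i^2(y)/(1-\rho_i(y))$ is nondecreasing,
$$L/2\le(1+\varepsilon)Z(x).\tag{14}$$

Let $q_s(t)$ be the number of jobs behind gate $s$, and $q=\sum_sq_s$. Let $m(t)$ be the number of admitted $x$-good operations. By (10) and (13),
$$\sum_rc_rn_r\le V+C(q+m).\tag{15}$$

### 5.4. The gates

Fix the least $k\ge1$ with $y_k\ge4R/(c_*\eta)$, and put $\eta'=\min(1,c_*)\eta/12$. The next lemma bounds $q+m$ using only the first $k$ levels and a small multiple of the population.

**Lemma 5.6.** *There is a nonnegative process $Y$ such that*
$$q+m\le Y+C\,\mathcal E_{\eta'}V_k+C\varepsilon\,\mathcal E_{\eta'}n\tag{16}$$
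*and, for all $\theta>0$,*
$$\langle\mathcal E_\theta Y\rangle\le K\Big(1+\log^+\frac1\theta\Big)+\frac C{x\theta}.\tag{17}$$

*Proof.* Mark each tick with the signal, service time and successor of the operation it admits. If the gate is empty, draw a fresh mark from the same law. These data have no influence before admission, so the marked clocks are independent marked Poisson processes, independent of the external arrival streams.

*Step 1: $m$ is light.* By (P2), each station holds at most one operation in a later $x$-segment. Let $m_i(t)$ count the admitted operations at station $i$ in their first $x$-segment.

Suppose that $m_i(t)>0$, and let $u$ be the start of the current period in which $m_i>0$. During $[u,t]$ the server has worked only on first $x$-segments admitted in $[u,t]$. Hence
$$\eta\,m_i(t)\le\sum_{\text{ticks at station }i\text{ in }[u,t]}(S^x+\eta)-(t-u).$$
By Lemma 4.1(a), $S_r^x$ has mean residual life at most $xc_r$, which gives $E(S_r^x)^p\le p!\,(xc_r)^p$ for all integers $p\ge1$. By (7), the right side has mean drift at most $-\eta$. Lemma 5.3 shows that $m$ is light.

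*Step 2: flow balance.* Let $d_s(t)$ count the admitted unfinished operations with successor $s$. Let $X_s(t)$ be the number of external class $s$ arrivals, plus the number of ticks marked with successor $s$, minus the number of ticks of clock $s$. By (7), this compound Poisson process has mean $-\eta t$.

Balance the flow through gate $s$ since the last tick that found it empty, or since time 0 if there was none. This gives
$$q_s(t)\le\sup_{u\le t}[X_s(t)-X_s(u)+d_s(u)-d_s(t)].\tag{18}$$

*Step 3: operations of high level leave slowly.* Define
$$\Theta_s=\frac1{1+\varepsilon}\sum_{l>k}\alpha_l\sum_r\frac{W_l^{rs}}{c_r}.$$
An admitted class $r$ operation with successor $s$ contributes some amount $\zeta$ to $\Theta_s$, and $\zeta\le1$ by (13). If the operation is $x$-bad, (13) also gives
$$1\le\zeta+\varepsilon+c_r^{-1}\sum_{l=1}^k\alpha_lw_{y_l}(a).$$
Operations not yet admitted contribute at most $Cn/x$ in total. With $\Psi=m+V_k/c_*+\varepsilon n$, we obtain
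$$\Theta_s-C\varepsilon n\le d_s\le\Theta_s+\Psi.\tag{19}$$

Let $M_s$ be the combination of the martingales in (11) that corresponds to $\Theta_s$. By (12) and $\sigma_i^2(y)\le Cy$, their weighted $L^2$ norms are summable. Doob's inequality then shows that $M_s$ is a right-continuous martingale, and $EM_s(t)^2\le Ct/x$. In (11), $\rho t+J$ is nondecreasing and $D$ grows at rate at most 1. The choice of $k$ therefore gives
$$\Theta_s(u)-\Theta_s(t)\le-(M_s(t)-M_s(u))+\frac\eta4(t-u).\tag{20}$$

*Step 4: conclusion.* Inserting (19) and (20) in (18) yields
$$q_s\le Y_s+Y_s'+\mathcal E_{\eta/4}\Psi+C\varepsilon n,$$
where
$$Y_s(t)=\sup_{u\le t}\Big[X_s(t)-X_s(u)+\frac{3\eta}4(t-u)\Big],\qquad Y_s'(t)=\sup_{u\le t}\Big[M_s(u)-M_s(t)-\frac\eta4(t-u)\Big].$$
Lemma 5.3 shows that $Y_s$ is light. Lemma 5.2 gives $\langle\mathcal E_\theta Y_s'\rangle\le K+C/(x\theta)$. By (8),
$$\mathcal E_{\eta/4}\Psi\le\mathcal E_{\eta'}m+c_*^{-1}\mathcal E_{\eta'}V_k+\varepsilon\,\mathcal E_{\eta'}n .$$
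Take $Y=\sum_s(Y_s+Y_s')+(R+1)\mathcal E_{\eta'}m$. $\square$

### 5.5. Proof of Theorem 5.1

Lemma 5.5 bounds workloads in terms of the population, while (15) and (16) bound the population in terms of workloads. We show that these estimates close when $x$ is large. Put
$$\Phi(\theta)=\langle\mathcal E_\theta n\rangle,\qquad\Xi=\sum_i\sum_{l\ge1}\alpha_l\,\Phi(\varepsilon\delta_{il}/H).$$
Both are finite, since $\Phi\le\bar\lambda T$. Lemmas 5.2 and 5.5 give
$$\langle V\rangle\le\frac L{2(1-\varepsilon)}+H\Xi .\tag{21}$$

*Envelopes of the workloads.* Given $\theta>0$, let $\theta_l=\theta\sqrt{xy_l}/(3N)$. By (12), $\sum_{i,l}\alpha_l\theta_l\le\theta$. Assigning slope $\theta_l/2$ to each term in Lemma 5.5 gives
$$\langle\mathcal E_{\theta_l}W_{il}\rangle\le4\sigma_{il}^2\Big(\frac1{\delta_{il}}+\frac1{\theta_l}\Big)+H\Phi\Big(\frac{\varepsilon\delta_{il}}H\Big)+H\Phi\Big(\frac{\theta_l}{2H}\Big).$$
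Sum with weights $\alpha_l$, using (8), (12) and $\sigma_{il}^2\le Cy_l$. For $1\le j\le\infty$, this yields
$$\langle\mathcal E_\theta V_j\rangle\le4L_j+\frac C{x\theta}+H\Xi+\frac Cx\,\Phi\Big(\frac{x\theta}{6NH}\Big).\tag{22}$$

*Envelopes of the population.* By (15) and (16), there is a constant $C_1\ge1$, of the same kind as $C$, such that
$$n\le C_1(Y+\mathcal E_{\eta'}V+\varepsilon\,\mathcal E_{\eta'}n).$$
Let $\theta\le\eta'$ and $\theta'=\theta/(3C_1)$. Take $x$ so large that $3C_1\varepsilon\le1$ and $x\ge18C_1NH$. By (8),
$$\Phi(\theta)\le C_1\langle\mathcal E_{\theta'}Y\rangle+C_1\langle\mathcal E_{\theta'}V\rangle+C_1\varepsilon\,\Phi(\theta).$$
Apply (17) and (22) at slope $\theta'$. The last term of (22) is then at most $C\Phi(\theta)/x$. For $x$ large, the total coefficient of $\Phi(\theta)$ on the right is at most $1/2$. Therefore
$$\Phi(\theta)\le K\Big(1+\log^+\frac1\theta\Big)+C\Big(L+\Xi+\frac1{x\theta}\Big).\tag{23}$$
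Since $\Phi$ is nonincreasing, (23) extends to $\theta>\eta'$ after enlarging $K$.

*The interaction term.* Insert $\theta=\varepsilon\delta_{il}/H$ in (23) and sum with weights $\alpha_l$. We have $1/(x\varepsilon)=\varepsilon$ and $\sum_{i,l}\alpha_l=N/x$. Also, $K\log(1/\delta)\le K'+\varepsilon/\delta$ for all $\delta\in(0,1]$ and a suitable $K'$. Hence
$$\Xi\le K+C\varepsilon\sum_{i,l}\frac{\alpha_l}{\delta_{il}}+\frac Cx(L+\Xi).$$
If $\delta_{il}\le1/2$, then $\sigma_{il}^2\ge\rho_i(y_l)^2/\bar\lambda\ge1/C$. Thus $\sum_{i,l}\alpha_l/\delta_{il}\le C(1+L)$. For $x$ large, we conclude that
$$\Xi\le K+C\varepsilon L,\qquad\Phi(\eta')\le K+CL.\tag{24}$$
Every requirement that $x$ be large has involved only constants of type $C$. This determines $x_0$.

*The cost.* By (6), $L_k\le Cy_k/\gamma(y_k)\le K$. Combining (16), (17), (22) with $j=k$, and (24) gives
$$\langle q+m\rangle\le K+C\varepsilon L .$$
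By (15), (21), (24) and (14),
$$\Big\langle\sum_rc_rn_r\Big\rangle\le(1+C\varepsilon)\frac L2+K\le(1+C\varepsilon)Z(x)+K .$$
This holds for every $T$, which proves the upper bound in (5). The lower bound is Theorem 4.2.

Finally, (6) gives $0\le Z(1)-Z(x)\le K$. Lemma 4.3 and (6) give $Z(1)\to\infty$ as $\max_i\rho_i\to1$. Divide (5) by $Z(1)$, pass to this limit, and then let $x\to\infty$. $\square$

**Remark.** Assumption A cannot be dropped. In the unobserved exponential network of Section 3, $Z(x)=2\rho/(x\delta)$ for $x\ge1$, whereas $z^*=2\rho/\delta$.

## 6. Explicit results

Let the arrival rates converge to a limit at which all $\lambda_r>0$ and the set $\mathcal I=\{i:\rho_i=1\}$ is nonempty. Put $\delta_i=1-\rho_i$. Let $\sigma_i^2$ be $\bar\lambda$ times the second moment of the total service that a job needs at station $i$.

**Corollary 6.1.** (a) *If service times are observed and exponential with rates $\mu_r$, then*
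$$z^*\sim\sum_{i\in\mathcal I}\frac{\sigma_i^2\,\min_{r\in C_i}c_r\mu_r}{2\delta_i\log(1/\delta_i)}.$$

(b) *Let service times be unobserved, with $P(S_r>a)=(1+a/s_r)^{-\alpha}$. Put $A_i=\sum_{r\in C_i}\lambda_rs_r^\alpha(\alpha c_r)^{1-\alpha}/(\alpha-1)$ and $p=1/(\alpha-1)$. If $\alpha>2$, then*
$$z^*\sim\frac{\pi p}{2\sin(\pi p)}\sum_{i\in\mathcal I}\frac{\sigma_i^2}{A_i^{\,p}\,\delta_i^{1-p}} .$$

(c) *For the distributions in* (b), *with $1<\alpha<2$ and all $c_r=1$,*
$$z^*\sim\frac\alpha{2-\alpha}\sum_{i\in\mathcal I}\log\frac1{\delta_i}.$$

*Proof.* Assumption A holds, so it suffices to evaluate $Z(1)$. Stations outside $\mathcal I$, and bounded ranges of $y$, contribute $O(1)$.

(a) Here $S_r^y=S_r1\{S_r\le yc_r\}$, so $\sigma_i^2(y)\to\sigma_i^2$ as $y\to\infty$. With $\kappa_i=\min_{r\in C_i}c_r\mu_r$, we have $1-\rho_i(y)=\delta_i+e^{-(\kappa_i+o(1))y}$. Let $\bar y=\log(1/\delta_i)/\kappa_i$. Splitting the integral at $(1\pm\beta)\bar y$ and letting $\beta\downarrow0$ shows that
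$$\int_1^\infty\frac{dy}{y^2(1-\rho_i(y))}\sim\frac1{\delta_i\bar y}.$$

(b) Differentiating $\varphi_y$ gives $b_y(a)=\max(a,\alpha yc_r-s_r)$. Thus there are no later segments, and $1-\rho_i(y)=\delta_i+A_iy^{1-\alpha}$ for large $y$. Again $\sigma_i^2(y)\to\sigma_i^2$. Substitute $y=(A_i/\delta_i)^p/u$ and use $\int_0^\infty(1+u^{1/p})^{-1}du=\pi p/\sin(\pi p)$.

(c) The formulas for $b_y$ and $\rho_i(y)$ are unchanged, but now
$$\frac{\sigma_i^2(y)}2\sim\frac{\alpha(\alpha-1)}{2-\alpha}A_iy^{2-\alpha}.$$
The integrand of (2) is therefore asymptotic to $-\frac\alpha{2-\alpha}\frac d{dy}\log(\delta_i+A_iy^{1-\alpha})$. $\square$

For one class and one station, these orders agree with the known behavior of shortest-remaining-time and least-attained-service scheduling [Lin, Wierman and Zwart (2011), Kamphorst and Zwart (2017)].

## 7. Reflections

Quadratic potential functions, applied to truncated workloads and integrated over the truncation level, give linear performance bounds for general service times. Under Assumption A these bounds determine the leading term of the optimal cost in heavy traffic, whatever the topology.

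The argument uses the independence of successive service times, and it requires that a signal not be revealed before the job reaches the station. We have not estimated $K$, so the theorem gives no rate of convergence. It also leaves out bottlenecks at which every class has bounded residual life. Section 3 shows that the pairwise linear constraints can be far from exact in that case.
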